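\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On Permanent Coexistence under Imitation for Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under proportional imitation, the players on a graph copy neighbours who have accumulated larger payoffs. Cooper, Dyer and Mohanaraj found that, on cycles and complete graphs, cooperators and defectors can coexist forever only at exceptional payoffs, for which neighbours with different strategies can earn exactly the same. We ask for which games this remains true on \emph{every} finite connected graph. We use the standard normalisation, with sucker's payoff $-1\le S\le 1$ and temptation $0<T\le 2$, and exclude the exceptional payoffs. With synchronous updates, we prove that in the Harmony Game one strategy dies out almost surely, on every connected graph and from every initial state. In the Snowdrift Game the same holds if the minimum degree is at least $1000S^{-1}\ln(2/S)$. For fixed $T>1$ and small $S$, this is best possible up to a constant factor. In the Prisoner's Dilemma and the Stag Hunt, no minimum degree suffices. Among graphs whose blocks are cycles or complete graphs, permanent coexistence occurs exactly when $S<0$ or $T>S+1$. For general graphs, most of the triangle $1<T<S+1$ is left open. With asynchronous updates the answer is complete: some connected graph allows permanent coexistence exactly when $S<0$ or $T>(S+1)/2$.
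\end{abstract}

\section{Introduction}

Evolutionary game theory describes how strategies spread through a population when success is copied. If the players sit on a graph and meet only their neighbours, simulations often show cooperators and defectors surviving side by side~\cite{NM,RCS,SPL}. A simulation cannot tell whether this will last forever, or only for a very long time. This paper is about that distinction.

We consider symmetric games with the two strategies \emph{Cooperate} and \emph{Defect}. With the normalisation of~\cite{SPL}, the payoffs to the row player are
\[
\begin{array}{c|cc}
 & \textit{Cooperate} & \textit{Defect}\\ \hline
\textit{Cooperate} & 1 & S\\
\textit{Defect} & T & 0
\end{array}
\]
and we assume throughout that $-1\le S\le 1$ and $0<T\le 2$. The lines $S=0$ and $T=1$ cut this square into four games: the \emph{Prisoner's Dilemma} (PD: $S<0$, $T>1$), the \emph{Stag Hunt} (SH: $S<0$, $T<1$), the \emph{Snowdrift Game} (SG: $S>0$, $T>1$) and the \emph{Harmony Game} (HG: $S>0$, $T<1$).

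Under \emph{proportional imitation}, a player looks at a random neighbour, and copies it with probability proportional to the amount by which the neighbour's total payoff is larger. Cooper, Dyer and Mohanaraj~\cite{CDM} analysed the synchronous form of this rule on cycles and complete graphs. On both, they found permanent coexistence only on certain lines in the $ST$ plane. The cause is always a tie: a cooperator and an adjacent defector earn the same, so neither copies the other. Even the SG on the complete graph, which looks stable in simulations, eventually loses a strategy unless there is a tie. They asked whether other graphs exclude coexistence as the cycle does.

Coexistence without ties is known to be possible. In simulations of the PD, G\'omez-Garde\~nes \emph{et al.}~\cite{GCFM} observed permanent cooperators and permanent defectors, separated by players who keep changing. Flor\'{\i}a \emph{et al.}~\cite{FGGM} exhibited this mechanism on an explicit graph, their \emph{dipole}. More recently, Svoboda and Chatterjee~\cite{SC} constructed graphs which strongly favour cooperation in the PD. There are also results for the deterministic rule in which each player copies the best neighbour. For that rule, Epperlein and \v{S}v\'{\i}gler~\cite{ES} built graphs with long periodic orbits in the social dilemmas, and Ramazi, Riehl and Cao~\cite{RRC} proved convergence to an equilibrium on all graphs for asynchronous \emph{opponent-coordinating} players. Their condition would require $T<0$ here, and their equilibria may contain both strategies. For the rule and the games of~\cite{CDM}, we know of no earlier theorem which excludes coexistence on all graphs.

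Here we fix the game and let the graph vary. \emph{For which payoffs is a tie the only possible cause of permanent coexistence, whatever the connected graph?} The question is not trivial even when cooperation is dominant, since a defector with many neighbours can earn more than all of them. Assuming that there are no ties, we prove the following for the synchronous rule.
\begin{itemize}
\item In the HG, one strategy dies out on every connected graph (Theorem~\ref{thm:harmony}).
\item In the SG, one strategy dies out on every connected graph of minimum degree at least $1000S^{-1}\ln(2/S)$. For fixed $T>1$ and $S\to0$ this has the right order, including the logarithm (Theorems~\ref{thm:dense} and~\ref{thm:sharp}).
\item In the PD and the SH, there is permanent coexistence on some regular graph of each sufficiently large degree (Theorem~\ref{thm:regular}).
\item Within a class of graphs containing all trees, cycles and complete graphs, permanent coexistence occurs exactly when $S<0$ or $T>S+1$ (Theorems~\ref{thm:blocks} and~\ref{thm:trees}).
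\end{itemize}
For unrestricted graphs we do not settle the triangle $1<T<S+1$, apart from a thin region along $T=1$. For the asynchronous rule nothing is left open: the condition for coexistence on some graph is $S<0$ or $T>(S+1)/2$ (Theorem~\ref{thm:async}).

The examples in Theorems~\ref{thm:trees} and~\ref{thm:regular} are simple adaptations of the mechanism of~\cite{GCFM,FGGM}. The main contributions are the theorems excluding coexistence, and the construction for Theorem~\ref{thm:sharp}, which does not rely on any particular player defecting forever.

Section~\ref{s:prelim} gives the definitions. Section~\ref{s:general} treats arbitrary graphs, Section~\ref{s:dense} graphs of large degree, and Section~\ref{s:async} the asynchronous rule. We comment on the results in Section~\ref{s:discussion}, and list open problems in Section~\ref{s:conclusion}.

\section{Preliminaries}\label{s:prelim}

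Let $G=(V,E)$ be a finite simple connected graph with $n\ge2$ vertices, and let $d(v)$ be the degree of $v$. A \emph{state} is the set $A\subseteq V$ of cooperators. If $v$ has $c_A(v)$ neighbours in $A$, its payoff is
\[
\pi_A(v)=\begin{cases}(1-S)\,c_A(v)+S\,d(v)&\text{if }v\in A,\\ T\,c_A(v)&\text{if }v\notin A.\end{cases}
\]
Both expressions are nondecreasing in $c_A(v)$. When $v$ is updated, it picks a neighbour $u$ uniformly at random, and adopts the strategy of $u$ with probability
\[
\max\left\{0,\ \frac{\pi_A(u)-\pi_A(v)}{\alpha\max\{d(u),d(v)\}}\right\},\qquad \alpha=\max\{T,1\}-\min\{S,0\}.
\]
In the \emph{synchronous} rule, which is that of~\cite{CDM}, all vertices are updated independently in each generation. In the \emph{asynchronous} rule, only one uniformly random vertex is updated. We use the synchronous rule unless we say otherwise.

We say that $u$ \emph{beats} $v$ if they are adjacent, have different strategies, and $\pi_A(u)>\pi_A(v)$. Thus a vertex has a positive probability of switching strategy if and only if it is beaten.

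The payoffs are \emph{exceptional} for $G$ if
\[
cT=a+(d(u)-a)S
\]
for some adjacent vertices $u,v$ and integers $0\le a<d(u)$ and $1\le c\le d(v)$. Otherwise they are \emph{generic} for $G$. For generic payoffs, whenever two neighbours have different strategies, one of them beats the other. The exceptional payoffs of a graph form finitely many lines. For the cycle these are $T=S$, $T=2S$, $T=S+1$ and $T=(S+1)/2$, the four borders studied in~\cite{CDM}. Outside countably many lines, the payoffs are generic for all graphs at once.

We say that the game \emph{fixates} on $G$ if, from every initial state, it reaches $\emptyset$ or $V$ with probability~1. Otherwise $G$ \emph{supports coexistence}. As the chain is finite, the game fixates if and only if, from every state, some sequence of possible transitions leads to $\emptyset$ or $V$.

\begin{lem}\label{lem:lazy}
Suppose that $S>0$, or that $S=0$ and $T<1$. Then, for any state and any set of beaten vertices, there is a positive probability that exactly these vertices switch in the next generation.
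\end{lem}
\begin{proof}
By independence, it is enough to check that $\pi_A(u)-\pi_A(v)<\alpha d(u)$ whenever $u$ beats $v$. If $v$ defects, then $\pi_A(v)\ge T>0$ and $\pi_A(u)\le d(u)$. If $v$ cooperates, then $\pi_A(u)-\pi_A(v)\le Td(u)-S$, which is less than $\alpha d(u)$ under either hypothesis.
\end{proof}

A \emph{block} of a connected graph is a maximal connected subgraph with no cut vertex of its own. An \emph{end-block} is a block containing at most one cut vertex of the graph. We use two standard facts. First, the non-cut vertices of an end-block induce a connected graph, and all their neighbours lie in that block. Second, if a cut vertex is deleted, each resulting component contains all the non-cut vertices of some end-block of the original graph.

\section{Imitation on arbitrary graphs}\label{s:general}

We begin by stating the results of this section, and prove them afterwards.

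\begin{thm}\label{thm:harmony}
Let $G$ be a connected graph with maximum degree $\Delta$. If the payoffs are generic for $G$ and satisfy
\begin{description}
\item[Case I:] $S\ge0$ and $T<1$, or
\item[Case II:] $S>0$ and $T\le 1+S/\Delta$,
\end{description}
then the game fixates on $G$.
\end{thm}

\begin{thm}\label{thm:blocks}
Let $G$ be a connected graph in which every block is a cycle or a complete graph. If the payoffs are generic for $G$, with $S\ge0$ and $T<S+1$, then the game fixates on $G$.
\end{thm}

\begin{thm}\label{thm:trees}
Suppose that $S<0$ or $T\ge S+1$. Then there are arbitrarily large trees, with maximum degree bounded in terms of $S$, which have the following property under either update rule. If each vertex initially cooperates independently with a fixed probability $p\in(0,1)$ then, with probability $1-e^{-\Omega(n)}$, there are $\Omega(n)$ vertices which cooperate forever and $\Omega(n)$ which defect forever.
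\end{thm}

\subsection{Analysis}\label{s:analysis}

We will prove fixation by studying a minimal counterexample. Until the end of Section~\ref{s:consensus}, we assume that the payoffs are generic for $G$ and satisfy the hypothesis of Lemma~\ref{lem:lazy}.

Let $W\subseteq V$ induce a connected subgraph, and consider only states $A\subseteq W$. Payoffs are still computed in $G$, with all vertices outside $W$ defecting. A \emph{$W$-move} switches a set of vertices of $W$, each of which is beaten by a vertex of $W$. A state $A\subseteq W$ is \emph{trapped} if no sequence of $W$-moves, possibly empty, takes it to $\emptyset$ or $W$. A $W$-move from a trapped state gives a trapped state. We call $W$ \emph{bad} if it has a trapped state.

Suppose that $G$ supports coexistence. Then $V$ is bad, by Lemma~\ref{lem:lazy}. Fix a bad set $W$ of smallest size, so $|W|\ge2$. Let $H=G[W]$, and let $h(v)$ denote the degree of $v$ in $H$. We write $W-z$ for $W\setminus\{z\}$.

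\subsubsection{Properties of a minimal bad set}

The first lemma reduces the problem to states with only one defector in $W$.

\begin{lem}\label{lem:block}
There is an end-block $B$ of $H$ such that $W-z$ is trapped for every vertex $z$ of $B$ which is not a cut vertex of $H$.
\end{lem}
\begin{proof}
Let $Z=\{z\in W: W-z\text{ is trapped}\}$. Take any trapped state $A$, any $y\in W\setminus A$, and a component $L$ of $H-y$. Since $L$ is not bad, some sequence of $L$-moves takes $A\cap L$ to $\emptyset$ or $L$. All vertices outside $L$ with a neighbour in $L$ are defectors, so the same switches are $W$-moves when we start from $A$. Treating the components one after another, we reach a trapped state $A'$ which is a union of components of $H-y$.

If $y$ is not a cut vertex then $A'=W-y$, because $A'\neq\emptyset$. Hence
\begin{equation}\label{eq:noncut}
\text{a non-cut vertex of $H$ which defects in some trapped state belongs to }Z.
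\end{equation}
If $y$ is a cut vertex and $A'\ne W-y$, then a whole component of $H-y$ defects in $A'$. This component contains all the non-cut vertices of some end-block, and the lemma follows from~\eqref{eq:noncut}.

So we may suppose that every vertex of $W$ which defects in some trapped state belongs to $Z$. In particular $Z\neq\emptyset$. Let $z\in Z$. In the state $W-z$, the vertex $z$ is not beaten, since otherwise one move would give $W$. By genericity, $z$ beats each of its neighbours $y$ in $H$. Thus $W\setminus\{z,y\}$ is trapped, and so $y\in Z$. As $H$ is connected, $Z=W$, and any end-block will do.
\end{proof}

From now on, $B$ is this end-block and $U$ is its set of non-cut vertices. If $B\ne H$, the only other vertex of $B$ is a cut vertex, which we call $x$. For $z\in U$, we have just seen that $z$ beats each of its neighbours $y$ in $H$ in the state $W-z$. There $y$ earns $(1-S)(h(y)-1)+Sd(y)$. Since $0\le S\le1$ and $d(y)\ge h(y)$, this gives
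\begin{equation}\label{eq:degrees}
T\,h(z)\ >\ \max\bigl\{h(y)-1+S,\ S\,d(y)\bigr\}\qquad\text{for all $z\in U$ and all neighbours $y$ of $z$ in $H$.}
\end{equation}
It also follows that \emph{$H$ is not complete}, since otherwise one move would take $W-z$ to $\emptyset$.

Call a nonempty set $D\subseteq U$ \emph{removable} if, in the state $W\setminus D$, every vertex of $D$ has a cooperating neighbour whose payoff is at least its own. By genericity, that neighbour beats it. We may be unable to reach the state $W\setminus D$ from a trapped state. The next lemma shows that we do not have to.

\begin{lem}\label{lem:removable}
There is no removable set.
\end{lem}
\begin{proof}
Suppose that $D$ is removable. Some trapped state contains $W\setminus D$, namely $W-z$ for any $z\in D$. Let $A$ be a minimal such state. Then no vertex of $A\cap D$ is beaten by a vertex of $W$, since switching it would give a smaller one.

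Let $v\in W\setminus A$, so $v\in D$. If $v$ has a neighbour in $A\cap D$, then $v$ does not beat this neighbour, and hence is beaten by it. Otherwise $v$ has the same cooperating neighbours, and so the same payoff, in $A$ as in $W\setminus D$. The cooperator which beats $v$ in $W\setminus D$ earns at least as much in $A$, so it still beats $v$. Thus all vertices of $W\setminus A$ are beaten, and one move takes $A$ to $W$. This is a contradiction.
\end{proof}

\subsubsection{Emergence of consensus}\label{s:consensus}

It now remains to find removable sets, which is a static problem. The next argument resembles the proofs of Brooks' theorem (see~\cite{Lov}), in that it comes down to an almost regular block which is not complete.

\begin{lem}\label{lem:small}
Every $z\in U$ satisfies $(T-1)\,h(z)>S$.
\end{lem}
\begin{proof}
Suppose not, and let $k=\min_{z\in U}h(z)$. Since $S\ge0$, we then have
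\begin{equation}\label{eq:small}
Tj\le j+S\qquad(0\le j\le k).
\end{equation}
By~\eqref{eq:degrees} and~\eqref{eq:small}, if $z\in U$ has $h(z)=k$, then every neighbour $y$ of $z$ in $H$ has $h(y)\le k$. As $H[U]$ is connected, $h(z)=k$ for all $z\in U$, and $h(x)\le k$ if $x$ exists. Hence $B$ is not complete. Indeed, $H$ is not complete, and a cut vertex of a complete end-block would have degree at least $k+1$.

Write $N[v]$ for the closed neighbourhood of $v$ in $H$. If adjacent vertices of $U$ always had equal closed neighbourhoods, $B$ would be complete. So there are adjacent $y,z\in U$ with $N[y]\ne N[z]$. For any such pair, the sets $N[y]\setminus N[z]$ and $N[z]\setminus N[y]$ are nonempty and have the same size.

Suppose that both sets meet $U$. In the state $W\setminus\{y,z\}$, each of $y,z$ earns $T(k-1)$, and has a cooperating neighbour in $U$ which is not adjacent to the other. This neighbour earns at least $k-1+S$. By~\eqref{eq:small}, $\{y,z\}$ is removable, contrary to Lemma~\ref{lem:removable}.

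Hence $x$ exists and, for every such pair, one of the two sets is $\{x\}$. In particular, two adjacent vertices of $U$ have equal closed neighbourhoods if both, or neither, are adjacent to $x$.

Fix one pair, labelled so that $N[y]=Q\cup\{x\}$ and $N[z]=Q\cup\{w\}$, where $Q=N[y]\cap N[z]$. Then $|Q|=k$, $Q\subseteq U$ and $w\in U$. Each $v\in Q$ is equal or adjacent to both $y$ and $z$. So $N[v]=N[y]$ if $v$ is adjacent to $x$, and $N[v]=N[z]$ otherwise.

In the state $W\setminus Q$, therefore, each $v\in Q$ has exactly one cooperating neighbour, $x$ or $w$, and earns $T$. The vertex $x$ has a cooperating neighbour outside $B$. The vertex $w$ also has a cooperating neighbour, because $h(w)=k=|Q|$ and $w$ is not adjacent to $y\in Q$. Both have a defecting neighbour too, so both earn at least $1+S$, which is at least $T$ by~\eqref{eq:small}. Thus $Q$ is removable, again contrary to Lemma~\ref{lem:removable}.
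\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:harmony}:}
In either case, Lemma~\ref{lem:lazy} applies and $(T-1)j\le S$ for $0\le j\le\Delta$. So a bad set would contradict Lemma~\ref{lem:small}.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:blocks}:}
The payoffs satisfy the hypothesis of Lemma~\ref{lem:lazy}. Suppose that $G$ supports coexistence. The block $B$ is an induced subgraph of a block of $G$, so it is complete or is a cycle of length at least~4.

If $B$ is complete then $B\ne H$, so $x$ exists, and we put $D=U$. Otherwise let $D$ consist of two adjacent vertices of $U$. In either case, in the state $W\setminus D$, each vertex of $D$ has exactly one cooperating neighbour and earns $T$. That neighbour has a cooperating neighbour of its own, so it earns at least $1+S>T$. Hence $D$ is removable, contrary to Lemma~\ref{lem:removable}.\hfill$\Box$

\subsubsection{Emergence of coexistence}

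As in~\cite{FGGM}, we protect the defectors by a player who earns too little to be copied whenever it cooperates.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:trees}:}
Let $k=1$ if $T\ge S+1$, and $k=\lceil-1/S\rceil$ otherwise, so that $1+kS\le T$. Take a path $r_1,\dots,r_N$. For each $i$, add new vertices $u_i,w_i$ and edges $r_iu_i$, $u_iw_i$. Attach eight leaves to $u_i$ and $k$ leaves to $w_i$.

Call $i$ \emph{locked} if $u_i$ and its leaves cooperate, and the leaves of $w_i$ defect. In that case $u_i$ earns at least $8+2S\ge6$, while a defecting neighbour of $u_i$ earns at most $3T\le6$. The leaves of $u_i$ have no defecting neighbour. If $w_i$ cooperates, it earns $1+kS$, and its leaves earn $T$. So none of the vertices in the definition is beaten, and $i$ stays locked forever.

Initially the indices are locked independently, each with probability $p^9(1-p)^k$. The theorem follows from the Chernoff bound.\hfill$\Box$

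\subsubsection{Borders}

Genericity cannot be dropped from Theorem~\ref{thm:harmony}. Every exceptional line gives a mixed steady state on some graph.

\begin{thm}\label{thm:ties}
If $cT=a+bS$ for integers $a\ge0$ and $b,c\ge1$, then some connected graph has a steady state containing both strategies.
\end{thm}
\begin{proof}
Take $a+1$ copies of $K_{c,b}$, with cooperators on the side of size $c$ and defectors on the other. Join the $a+1$ copies of each cooperator into a clique. Every cooperator earns $a+bS$ and every defector earns $cT$, so no vertex is beaten.
\end{proof}

\subsection{Summary}

For the synchronous rule, we have now shown the following.
\begin{description}
\item[1. $S\ge0$ and $T<1$:] Some connected graph supports coexistence if and only if $(S,T)$ lies on one of the lines in Theorem~\ref{thm:ties}.
\item[2. $S>0$ and $1\le T<S+1$:] For generic payoffs, the game fixates on all connected graphs whose blocks are cycles or complete graphs. These include all trees.
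\item[3. $S<0$ or $T\ge S+1$:] Some trees of bounded degree support coexistence, even from a random start.
\end{description}

\section{Imitation on graphs of large degree}\label{s:dense}

When $S>0$ and $T>S+1$, some trees support coexistence, although the complete graph does not for generic payoffs~\cite{CDM}. We now show that vertices of small degree are responsible. For $0<S\le1$, let
\[
f(S)=\frac{1000}{S}\,\ln\frac{2}{S}.
\]
We have not tried to optimise the constant.

\begin{thm}\label{thm:dense}
Let $G$ be a connected graph, and let the payoffs be generic for $G$, with $S>0$. If
\begin{description}
\item[Case I:] $G$ has minimum degree at least $f(S)$, or
\item[Case II:] $T\le 1+S/f(S)$,
\end{description}
then the game fixates on $G$.
\end{thm}

\begin{thm}\label{thm:sharp}
For each $T\in(1,2]$ there are constants $\kappa,S_0>0$ such that, for all $0<S<S_0$, some connected graph of minimum degree at least $\kappa S^{-1}\ln(1/S)$ supports coexistence.
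\end{thm}

\begin{thm}\label{thm:regular}
If $S<0$ then, for every integer $d\ge\max\{4,\,1-1/S\}$, some connected $d$-regular graph supports coexistence.
\end{thm}

\subsection{Emergence of consensus}

When $S>0$, a cooperator of degree $d$ earns at least $Sd$, however few cooperators there are. A defector earns little when cooperators are scarce. So we look for a thinly spread set of cooperators which is adjacent to every defector. The degrees of $G$ may vary wildly, but~\eqref{eq:degrees} shows that they vary slowly inside $U$, and this is enough.

We use the following form of the Lov\'asz Local Lemma. Suppose that each of finitely many events $\mathcal{E}_v$ has probability at most $1/4$, and is mutually independent of all the others apart from a collection whose probabilities sum to at most $1/4$. Then, with positive probability, none of them occurs. This is~\cite[Lemma~5.1.1]{AS} with weights $2\Pr(\mathcal{E}_v)$.

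\begin{lem}\label{lem:large}
In the setting of Section~\ref{s:analysis}, with $S>0$, some $u\in U$ has $h(u)<200$ or $d(u)<f(S)$.
\end{lem}
\begin{proof}
Suppose not. If $u,v\in U$ are adjacent, then~\eqref{eq:degrees} gives $h(u)-1<2h(v)$. By integrality and symmetry,
\begin{equation}\label{eq:ratio}
h(v)/2\ \le\ h(u)\ \le\ 2h(v).
\end{equation}
Form a random set $X\subseteq U$ by including each $u$ independently with probability $8\ln h(u)/h(u)<1$. Let $\xi_v$ be the number of neighbours of $v$ in $X$.

Fix $v\in U$ and write $h=h(v)$. Then $v$ has $h-1$ or $h$ neighbours in $U$. Since $(\ln t)/t$ decreases for $t\ge e$, the mean $\mu=\E[\xi_v]$ satisfies
\[
4\ln h\ \le\ (h-1)\,\frac{8\ln(2h)}{2h}\ \le\ \mu\ \le\ h\,\frac{8\ln(h/2)}{h/2}\ \le\ 16\ln h .
\]
Hence $\Pr(\xi_v=0)\le e^{-\mu}\le h^{-4}$, and
\[
\Pr(\xi_v>32\ln h)\ \le\ 2^{-32\ln h}\,\E\bigl[2^{\xi_v}\bigr]\ \le\ h^{-32\ln2}e^{\mu}\ \le\ h^{-4}.
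\]
Let $\mathcal{E}_v$ be the union of these two events. It is mutually independent of the events $\mathcal{E}_w$ for which $v$ and $w$ have no common neighbour in $U$. By~\eqref{eq:ratio}, there are at most $2h^2$ other vertices $w\in U$, and each has $h(w)\ge h/4$. Their events have total probability at most
\[
2h^2\cdot2(h/4)^{-4}=1024/h^2<1/4 .
\]
So the Local Lemma gives a set $X$ with $1\le\xi_v\le32\ln h(v)$ for all $v\in U$.

Let $D=U\setminus X$. This is nonempty, because $32\ln h<h-1$ for $h\ge200$. Let $v\in D$, and let $u\in X$ be a neighbour of $v$. In the state $W\setminus D$, the only possible cooperating neighbour of $v$ outside $X$ is $x$. So $v$ earns at most
\[
2\bigl(32\ln h(v)+1\bigr)\ \le\ 65\ln h(v)\ \le\ 65\ln\bigl(2d(u)\bigr),
\]
while $u$ earns at least $Sd(u)$.

We claim that $St>65\ln(2t)$ for all $t\ge f(S)$. As $t/\ln(2t)$ is increasing in this range, it is enough to take $t=f(S)$. Put $\lambda=\ln(2/S)\ge\ln2$. Using $\ln\lambda\le\lambda-1$, we get
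\[
65\ln\bigl(2f(S)\bigr)=65(\ln1000+\lambda+\ln\lambda)<65(6+2\lambda)<1000\lambda=Sf(S),
\]
as claimed. Since $d(u)\ge f(S)$, the set $D$ is removable, contrary to Lemma~\ref{lem:removable}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dense}:}
Suppose that $G$ supports coexistence, and let $z$ be any vertex of $U$. In Case~I we have $d(z)\ge f(S)$, and~\eqref{eq:degrees} gives $2h(z)>Sf(S)\ge1000\ln2$, so $h(z)>200$. In Case~II, Lemma~\ref{lem:small} gives $d(z)\ge h(z)>f(S)>200$. Both cases contradict Lemma~\ref{lem:large}.\hfill$\Box$

\subsection{Emergence of coexistence}

To show that the logarithm is necessary, we use a graph which is nearly complete but has no small dominating set. If there are few cooperators, some defector is adjacent to none of them. If there are many, some defector is adjacent to nearly all of them, and earns more than they do.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
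Let $\tau=(T-1)/2$, and fix a prime $q\ge6/\tau$. Then $q\ge13$ and $T(1-3/q)\ge1+\tau$. Let $m$ be the largest integer with
\begin{equation}\label{eq:m}
Sq^m\le\tau m/4 .
\end{equation}
For small enough $S$ this exists, and $m\ge4+4/\tau$.

Let $F$ be the graph on the $N=q^m-1$ nonzero vectors of $\mathbb{F}_q^m$, in which distinct vectors are adjacent if their scalar product is nonzero. Each vertex is non-adjacent to at most $N/q$ others. Form $G$ by adding a clique on $2N+1$ new vertices, and one edge from a vertex $y$ of this clique to a vertex $z$ of $F$.

The minimum degree of $G$ is at least $N-1-N/q\ge q^m/2$. By the maximality of $m$, we have $Sq^{m+1}>\tau(m+1)/4>1$. Hence $m+1>\ln(1/S)/\ln q$, and
\[
\frac{q^m}{2}\ >\ \frac{\tau(m+1)}{8qS}\ >\ \frac{\tau}{8q\ln q}\cdot\frac{\ln(1/S)}{S}.
\]
So the degrees are as required.

Start with the clique cooperating and $F$ defecting. While the clique cooperates, $y$ earns at least $2N$ and $z$ earns at most $2N$. So the clique cooperates forever. Now consider any generation, and let $C$ and $D$ be the sets of cooperators and defectors in $F-z$. It suffices to show that, if $D\neq\emptyset$, some vertex of $D$ is not beaten.

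Suppose first that $|C|+1\le m/2$. At least $q^{m/2}-1>m/2$ nonzero vectors are orthogonal to all of $C\cup\{z\}$, so one of them lies outside this set. It belongs to $D$ and has no cooperating neighbour.

Suppose instead that $|C|>m/2-1$. Since $\max\{|C|,|D|\}\ge N/3$, the number of non-adjacent pairs in $C\times D$ is at most
\[
(N/q)\min\{|C|,|D|\}\ \le\ 3|C||D|/q .
\]
So some $v\in D$ has at least $(1-3/q)|C|$ neighbours in $C$, and earns at least $(1+\tau)|C|$. A cooperator in $F$ has at most $|C|+1$ cooperating neighbours and degree at most $N$, so it earns at most $|C|+1+SN$. By~\eqref{eq:m} and the lower bound on $m$,
\[
1+SN\ \le\ 1+\tau m/4\ \le\ \tau(m/2-1)\ <\ \tau|C| .
\]
All neighbours of $v$ lie in $F$, so $v$ is not beaten.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:regular}:}
Take two copies of $K_{d+1}$. Delete an edge $y_1y_2$ from the first and an edge $w_1w_2$ from the second, and add the edges $y_1w_1$ and $y_2w_2$. The result is connected and $d$-regular.

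Suppose that the first copy cooperates, and that the second defects, except possibly for $w_1$ and $w_2$. If $w_i$ defects, it earns $T\le2$, while $y_i$ earns $d-1+S\ge2$. If $w_i$ cooperates, it earns $1+(d-1)S\le0$, while its defecting neighbours earn at least $T$. So only $w_1$ and $w_2$ can ever switch.\hfill$\Box$

\section{Asynchronous imitation}\label{s:async}

Lemma~\ref{lem:removable} relies on many defectors switching together. If only one player is updated at a time, coexistence is easier, and we can determine exactly where it occurs.

\begin{thm}\label{thm:async}
Consider the asynchronous rule.
\begin{description}
\item[Case I:] If $S\ge0$ and $T\le(S+1)/2$, the game fixates on every connected graph for which the payoffs are generic.
\item[Case II:] If $S<0$ or $T>(S+1)/2$, some tree or cycle supports coexistence.
\end{description}
\end{thm}
\begin{proof}
For Case~I, define $W$-moves as in Section~\ref{s:analysis}, but allow each move to switch only one vertex. The proofs of Lemma~\ref{lem:block} and of~\eqref{eq:degrees} apply unchanged. Suppose that there is a bad set, and let $z\in U$ have a neighbour $y$ in $H$.

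If $h(z)=1$, then~\eqref{eq:degrees} gives $h(y)-1+S<T\le1$, so $h(y)=1$ and $W=\{y,z\}$. Then $z$ beats $y$ in the trapped state $W-z$, and one move gives $\emptyset$, which is impossible. So $h(z)\ge2$ for all $z\in U$. Hence
\[
h(y)-1+S\ <\ Th(z)\ \le\ h(z)-\tfrac12(1-S)h(z)\ \le\ h(z)-1+S,
\]
that is, $h(y)<h(z)$. But $B$ has at least three vertices, so $U$ contains two adjacent vertices. Each has smaller degree in $H$ than the other, a contradiction.

For Case~II, Theorem~\ref{thm:trees} leaves only the range $(S+1)/2<T<S+1$. Start with one defector on a cycle of length at least~4. A single defector earns $2T>1+S$, so the only possible change is that one of its neighbours defects. Two adjacent defectors each earn $T<1+S$, so the only possible change is that one of them cooperates. Thus there are always one or two defectors.
\end{proof}

\section{Discussion}\label{s:discussion}

The two lines on which coexistence was found for the cycle in~\cite{CDM} turn out to have a wider meaning. For $S\ge0$ and generic payoffs, $T=(S+1)/2$ is the threshold for asynchronous coexistence over all connected graphs. The line $T=S+1$ is the threshold for synchronous coexistence over all trees.

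Simulations on lattices show almost no difference between the synchronous and asynchronous forms of proportional imitation~\cite{RCS}. Their eventual behaviour can nevertheless be quite different. For generic payoffs with $S\ge0$ and $(S+1)/2<T<1$, the synchronous rule fixates on every connected graph, while the asynchronous rule fails to do so even on the $4$-cycle.

Our fixation proofs use only the set of possible transitions. They therefore apply to any synchronous Markov rule in which only beaten players may switch, and each does so independently with probability strictly between $0$ and $1$. They give no useful bound on the absorption time. In fact no polynomial bound holds on all graphs, even when cooperation is dominant.

\begin{rem}
Fix $S>0$, and consider $K_{2,m}$ for large $m$. Let $y,z$ be the vertices of degree $m$, and start with $z$ as the only defector. While $z$ defects, the vertices of degree~2 earn at most $2$, and $y$ earns at least $Sm\ge4$, so $y$ keeps cooperating. Each vertex of degree~2 then cooperates in the next generation with probability at least $\frac12\cdot\frac{Sm-2}{2m}\ge S/8$, independently of the others. So at least $Sm/16$ of them do so, except with probability at most $e^{-Sm/64}$. In that event $z$ earns at least $TSm/16>2$, and is not beaten. Hence absorption takes at least $e^{Sm/128}$ generations, with probability tending to~1.
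\end{rem}

\section{Conclusions and open problems}\label{s:conclusion}

Under synchronous imitation with generic payoffs, the four games fall into three classes. The Harmony Game allows permanent coexistence on no connected graph. The Snowdrift Game allows it only when some vertex has degree $O(S^{-1}\ln(2/S))$, and this order is attained for fixed $T>1$ and small $S$. The Prisoner's Dilemma and the Stag Hunt allow it at every large degree.

The main case left open is that of general graphs with $S>0$ and $1+S/f(S)<T<S+1$. We conjecture that the synchronous game fixates there for generic payoffs, so that Theorem~\ref{thm:blocks} holds for all connected graphs. By Lemma~\ref{lem:removable}, it would be enough to find removable sets, but this leads to a known problem. Take $S=0.9$ and $T=1.8$, or any nearby payoffs, on a $5$-regular graph. Every cooperator earns between $5S$ and $5$, so a defector is beaten exactly when it has one or two cooperating neighbours. The all-cooperate state can therefore be entered from another state if and only if the graph has a nonempty induced subgraph with all degrees in $\{3,4\}$. Whether every $5$-regular graph has one is a question of Chellali \emph{et al.}~\cite{CHHM} (see also~\cite{LW}), to which we know no answer.

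It would also be interesting to find the best constant in Theorem~\ref{thm:sharp} as a function of $T$, and to decide whether the generic Harmony Game is absorbed in polynomial time on graphs of bounded degree.

\end{document}
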